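# The Learning Curve of Multi-Target Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's estimator improves a sample mean with the help of one target. Bartz, Höhne and Müller used a convex combination with the sample means of many other data sets, and observed that the error falls as data sets are added. We determine how fast it falls. The rate is set by cancellation between the biases of the targets.

For $N$ means drawn at random from a smooth, positively curved convex body of dimension $d\ge2$, the optimal expected squared error is asymptotic to $N^{-6/(d+5)}$ times an explicit curvature integral. Bounds based on neighbouring data sets give only $N^{-2/(d+2)}$. For arbitrarily placed means, we bound the number of poorly estimated ones by a convex analogue of the packing number, and we prove a converse. This yields the worst-case rate on every Hölder family. In both settings we also find the sharp dependence on a budget $\delta$ of negative weight. All results carry over to estimated shrinkage intensities for Gaussian data of sufficiently large effective dimension.

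**Keywords:** Shrinkage, Transfer Learning, Learning Curves, Convex Position, Minimax Rates

## 1. Introduction and Motivation

Shrinkage accepts some bias in return for a lower variance (Stein, 1956). In Multi-Target Shrinkage (MTS), Bartz et al. (2014) combine an unbiased estimator with $K$ targets and obtain the convex weights from a quadratic program. They prove consistency for fixed $K$. Their Figure 3 shows, for handwritten digits, an error that decreases as randomly chosen writers are added as targets. We ask what law such a curve follows.

As an illustration, let the mean of interest be $0$, and let all sample means have expected squared error (ESE) one. With targets centred at $1$ and $2$, the optimal weights are $(2,1,0)/3$ and the ESE is $2/3$. Now move the first target to $-1$. Its distance from $0$ is unchanged, but the optimal weights become $(6,7,4)/17$ and the ESE drops to $6/17$, because the two biases nearly cancel. Bartz et al. treat exact cancellation as exceptional, in the discussion of their assumption (G4). With many targets, approximate cancellation determines the learning curve.

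The closest results are those of Marienwald et al. (2021) and Blanchard et al. (2024). In high dimension, the former bound the average ESE of $N$ means by a multiple of $r^2+\mathcal N(r)/N$, where $\mathcal N(r)$ is the covering number of the means. On a $d$-dimensional family this gives $N^{-2/(d+2)}$. The latter add an oracle inequality for Q-aggregation and prove minimax optimality over classes defined by distances between means. These rates do not exploit cancellation.

Smooth families of means can also be estimated by singular value thresholding (Xu, 2018) or local PCA (Feng, 2023). Local PCA attains optimal rates when the latent positions have a density bounded below and are identified by the means. Our worst-case results need neither condition. Cancellation and negative weights are also familiar from synthetic control (Abadie and L'Hour, 2021; Ben-Michael et al., 2021).

We obtain three results:

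- **Any set of means:** the number of data sets with ESE above $2r^2$ is at most a constant times $H(r)/r^2$. Here $H(r)$ counts points that each lie at distance at least $r$ from the convex hull of the others.
- **Random means:** we find the learning curve with its exact constant. It decays as $N^{-6/(d+5)}$ for convex weights, and as $N^{-1}\delta^{-(d-1)/2}$ once a small negative weight $\delta\gg N^{-2/(d+5)}$ is allowed.
- **Arbitrary means in a smooth family:** we find the worst-case rate jointly in $N$ and $\delta$. On any twice differentiable $m$-parameter family, convex weights attain the minimax rate $N^{-4/(m+4)}$, wherever the means are placed.

Section 3 develops the general theory. Sections 4 and 5 apply it to random and to arbitrary targets. Proofs are in the appendix.

## 2. Notation, distributional assumptions and asymptotic framework

**General notation.** Norms of vectors are Euclidean, and $x_+=\max(x,0)$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$. The constants $c,C>0$ may depend on the quantities that a theorem holds fixed. They never depend on $N$, $p$, $\delta$ or $r$.

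**Notation for MTS.** There are $N=K+1\ge2$ data sets, with means $\mu_l\in\mathbb R^p$ and sample means $\hat\mu_l$. Each data set uses the other $K$ as targets. The admissible weights are
$$\mathcal W_\delta=\Big\{w:\ \sum_l w_l=1,\ \ \sum_l(-w_l)_+\le\delta\Big\}.$$
The original MTS has $\delta=0$. Our estimators always use $0\le\delta\le1$, so $\|w\|_1\le3$.

**Distributional assumptions.**

- **(A1)** The $\hat\mu_l$ are independent and unbiased, with covariances $\Sigma_l$ and $\operatorname{tr}\Sigma_l=\sigma^2>0$.
- **(A2)** Data set $l$ consists of $n_l\ge2$ i.i.d. Gaussian observations.

Assumption (A1) holds throughout, conditionally on the means if these are random. The ESE of $\sum_lw_l\hat\mu_l$ as an estimator of $\mu_k$, and its optimum, are then
$$\Delta_k(w)=\Big\|\sum_lw_l(\mu_l-\mu_k)\Big\|^2+\sigma^2\|w\|^2,\qquad \Delta_k^\star=\min_{w\in\mathcal W_\delta}\Delta_k(w).$$
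Results on $\Delta_k^\star$ use only (A1), so they apply equally to unbiased covariance estimators in the Frobenius norm. Assumption (A2) is used for estimated intensities and for the minimax bound.

**Asymptotic setting.** We keep $\sigma$ and the size of the set of means fixed while $N$ grows. After dividing the data by $\sqrt p$, this is the scaling of the finite observations large dimensional limit of Bartz et al. The effective dimension is
$$p_{\rm eff}=\sigma^2/\max_l\|\Sigma_l\|_{\rm op}\le p .$$

## 3. The error of Multi-Target Shrinkage

The optimal ESE measures how well a slab can separate $\mu_k$ from the bulk of the means.

**Theorem 1 (slab formula).** *We have*
$$\Delta_k^\star=\sup_{\|u\|=1,\ \tau'\le\tau}\ \frac{\big(\langle u,\mu_k\rangle-\tau-\delta(\tau-\tau')\big)_+^2}{1+\sigma^{-2}\sum_{l}\operatorname{dist}\big(\langle u,\mu_l\rangle,[\tau',\tau]\big)^2}.\tag{1}$$
*The vector $u$ may be restricted to any nonzero subspace containing all $\mu_l-\mu_k$.*

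**Proof.** In Appendix A.1.

This is a Lagrangian dual of the kind used for balancing weights (Wang and Zubizarreta, 2020). It suggests counting the means that stand out from the rest.

The *$\delta$-hull* of finitely many points is the set of their combinations with weights in $\mathcal W_\delta$. We call $x_1,\dots,x_M$ *$(r,\delta)$-separated* if each $x_i$ has distance at least $r$ from the $\delta$-hull of the others. The distance to the empty set is infinite. For $\Omega\subset\mathbb R^p$, let $H_\delta(r)$ be the largest size of an $(r,\delta)$-separated subset of $\Omega$.

**Theorem 2 (counting law).** *Let $\Omega\subset\mathbb R^p$ and $r>0$.*

*(i) For every $N$ and all $\mu_1,\dots,\mu_N\in\Omega$,*
$$\#\{k:\Delta_k^\star>2r^2\}\le36\,\frac{\sigma^2}{r^2}\,H_\delta(r).$$

*(ii) If $N$ means are spread as evenly as possible over $M$ points that are $(r,2\delta)$-separated, then for every $k$*
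$$\Delta_k^\star\ge\frac14\min\Big(r^2,\ \frac{\sigma^2}{\lceil N/M\rceil}\Big).$$

**Proof.** In Appendix A.2.

The bound in part (i) does not depend on $N$, on $p$, or on how the means are placed. Part (ii) is its converse: a population of up to $\lfloor\sigma^2/r^2\rfloor H_{2\delta}(r)$ data sets can have ESE at least $r^2/4$ in every member.

The number $H_\delta(r)$ never exceeds the ordinary packing number. On a smooth $m$-dimensional manifold the packing number is of order $r^{-m}$, while $H_0(r)\le Cr^{-m/2}$ by Theorem 5 below.

### 3.1 Estimated shrinkage intensities

Let $\hat b_k$ be the trace of the unbiased sample covariance of data set $k$, divided by $n_k$. Define
$$\hat w\in\arg\min_{w\in\mathcal W_\delta}\Big\{\Big\|\sum_lw_l\hat\mu_l-\hat\mu_k\Big\|^2+2\hat b_kw_k\Big\},\qquad\hat\mu_k^{\rm MTS}=\sum_l\hat w_l\hat\mu_l.\tag{2}$$
For $\delta=0$ this is the quadratic program of Bartz et al., with intensities $\lambda_l=w_l$ for $l\ne k$. We omit their optional constraint that no target observation outweigh an original one. The weights $(6,7,4)/17$ above show that it can exclude the optimum.

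**Theorem 3 (transfer to estimated intensities).** *Assume (A2) and $p_{\rm eff}\ge\log N$, and let the means have diameter at most $D$. Then, with an absolute constant $C$,*
$$\Big|\,\mathbb E\|\hat\mu_k^{\rm MTS}-\mu_k\|^2-\Delta_k^\star\Big|\le C\sigma(\sigma+D)\sqrt{\frac{\log N}{p_{\rm eff}}}.$$

**Proof.** In Appendix A.3.

This is a routine aggregation bound, with a remainder of the same order as in Marienwald et al. (2021). It allows us to concentrate on $\Delta_k^\star$.

## 4. Multi-Target Shrinkage to random targets

We now draw all means from one population, as in the digits experiment. For $d\ge2$ put
$$q=\frac{d+5}2,\qquad c_d=\frac{2(2\pi)^{(d-1)/2}}{\Gamma(q+1)},\qquad\Phi(x)=\int_x^\infty\sup_{t>z}\frac{(t-z)^2}{1+t^q}\,dz .$$

**Theorem 4 (learning curve for random targets).** *Fix $\sigma$, $\Omega$ and $\rho$, and assume:*

- ***(R1)*** *$\Omega$ is a convex body in $\mathbb R^d\subset\mathbb R^p$, $d\ge2$, with $C^2$ boundary and positive Gauss curvature $\kappa$.*
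- ***(R2)*** *The means are i.i.d. on $\Omega$, with a continuous positive density $\rho$.*
- ***(R3)*** *$\delta=\delta_N\to0$ as $N\to\infty$, where $\delta=0$ is allowed.*

*For $y\in\partial\Omega$, let $\omega(y)$ be the width of $\Omega$ in the normal direction at $y$, and let*
$$\varepsilon_N(y)=\Big(\frac{\sigma^2\sqrt{\kappa(y)}}{c_dN\rho(y)}\Big)^{1/q}.$$

*(i) As $N\to\infty$,*
$$\mathbb E\Delta_1^\star\sim\int_{\partial\Omega}\rho\,\varepsilon_N^3\,\Phi(\delta\omega/\varepsilon_N)\,dS .$$

*(ii) If $\delta=o(N^{-2/(d+5)})$, and in particular for convex weights,*
$$\mathbb E\Delta_1^\star\sim\Phi(0)\Big(\frac{\sigma^2}{c_dN}\Big)^{\frac6{d+5}}\int_{\partial\Omega}\kappa^{\frac3{d+5}}\rho^{\frac{d-1}{d+5}}\,dS,\qquad\Phi(0)=\frac{64\,\big(\frac{d+1}4\big)^{3(d+3)/(d+5)}}{3(d-1)(d+2)(d+5)}.$$

*(iii) If $\delta N^{2/(d+5)}\to\infty$,*
$$\mathbb E\Delta_1^\star\sim\frac{4(q-2)^{q-2}}{c_d\,q^q(q-3)}\cdot\frac{\sigma^2}{N\delta^{(d-1)/2}}\int_{\partial\Omega}\kappa^{1/2}\omega^{-(d-1)/2}\,dS .$$

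**Proof.** In Appendix A.4.

Assumptions (R1) and (R2) describe a population with $d$ linear factors. For example, if the means are uniform in the unit ball of $\mathbb R^3$, convex weights give
$$\mathbb E\Delta_1^\star\sim\tfrac45\,(8\sigma^2/N)^{3/4}.$$
The covering bound gives $N^{-2/5}$ here.

The exponent in part (ii) comes from atypical members of the population. A mean well inside $\Omega$ has ESE $O(1/N)$. A fraction of order $N^{-2/(d+5)}$ lies close to the boundary and has ESE of order $N^{-4/(d+5)}$, and these means dominate the average. A similar boundary layer governs random polytopes (Bárány, 1992), where the exponent is $2/(d+1)$.

Part (iii) shows that negative weights begin to help at $\delta\asymp N^{-2/(d+5)}$. Beyond that scale, the leading term no longer depends on the density.

By Theorem 3, under (A2) the estimator (2) has the same asymptotics, constants included, whenever $p_{\rm eff}(\mathbb E\Delta_1^\star)^2/\log N\to\infty$. For convex weights this reads $p_{\rm eff}\gg N^{12/(d+5)}\log N$.

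## 5. Multi-Target Shrinkage to arbitrary targets in a smooth family

We next drop both randomness and linearity.

**Theorem 5 (worst-case learning curve).** *Fix $\sigma$, $m\ge1$ and $\beta,L>0$. Put $s=\lceil\beta\rceil-1$ and assume:*

- ***(S1)*** *$\mu_l=f(z_l)$, where $f:[0,1]^m\to\mathbb R^p$ and the $z_l\in[0,1]^m$ are arbitrary.*
- ***(S2)*** *$\|\partial^\alpha f\|\le L$ for $|\alpha|\le s$, and $\|\partial^\alpha f(z)-\partial^\alpha f(z')\|\le L\|z-z'\|^{\beta-s}$ for $|\alpha|=s$.*

*Define*
$$R_N(\delta)=N^{-\frac{2\beta}{2\beta+m}}\ \max\Big(\delta,\ N^{-\frac2{m+4}}\Big)^{-\frac{m(\beta-2)_+}{2\beta+m}}.$$
*The following hold for all $N\ge2$ and $0\le\delta\le1$.*

*(i) For $\Omega=f([0,1]^m)$ and $0<r\le1$,*
$$H_\delta(r)\le C\,r^{-m/\beta}\max(\delta,r)^{-m(\frac12-\frac1\beta)_+}.\tag{3}$$
*Moreover, $N^{-1}\sum_k\Delta_k^\star\le CR_N(\delta)$.*

*(ii) If $p\ge C\log N$, there are $f$ and $z_1,\dots,z_N$ for which $\Delta_k^\star\ge cR_N(\delta)$ for every $k$.*

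*(iii) Under (A2) with $\Sigma_l=\sigma^2I/p$, every estimator of $(\mu_1,\dots,\mu_N)$ has worst-case average ESE at least $cR_N(1)$. This holds even if the $z_l$ are known.*

**Proof.** In Appendix A.5.

Assumption (S1) allows clustered, repeated or isolated positions, and $f$ need not be injective. Assumption (S2) is the usual Hölder condition. The estimator (2) uses none of $f$, $z_l$, $m$, $\beta$ or $L$. By Theorem 3, under (A2) its worst-case average ESE is of order $R_N(\delta)$ once $p_{\rm eff}\ge CR_N(\delta)^{-2}\log N$.

The rate $R_N(1)$ in part (iii) is the classical one (Stone, 1982). For $\beta\le2$, convex weights attain it for every placement of the means, with no logarithmic loss.

For $\beta>2$, convex weights remain at $N^{-4/(m+4)}$, as the saturation of positive operators would suggest (Korovkin, 1960). Parts (i) and (ii) give the whole transition out of this regime. A budget below $N^{-2/(m+4)}$ does not improve the rate, and a larger one improves it by a power of $\delta$. The minimax rate is reached exactly when $\delta$ is bounded away from zero.

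## 6. Discussion

The value of many targets depends on how well they surround the mean of interest. Measuring this by convex position gives a general counting law, the exact learning curve for random targets, and the sharp worst-case curve on smooth families. It also suggests a small change to the method: any fixed positive budget of negative weight keeps (2) a quadratic program and makes its rate optimal at every smoothness.

Two restrictions remain. The results for estimated intensities require $p_{\rm eff}$ to grow as a power of $N$, and we do not determine the curve beyond that range. Theorem 4 does not cover populations with flat faces or unbounded support. The slab formula applies to these as well and is a natural starting point for them.

## Appendix A. Proofs

### A.1 Proof of Theorem 1 (slab formula)

Let $w\in\mathcal W_\delta$ and put $v=\sum_lw_l(\mu_l-\mu_k)$ and $g_l=\langle u,\mu_l\rangle$. Let $\bar g_l$ be the point of $[\tau',\tau]$ nearest to $g_l$. Then
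$$\sum_lw_l\bar g_l=\tau-\sum_lw_l(\tau-\bar g_l)\le\tau+\delta(\tau-\tau').$$
By Cauchy–Schwarz,
$$g_k-\tau-\delta(\tau-\tau')\le-\langle u,v\rangle+\sum_lw_l(g_l-\bar g_l)\le\Delta_k(w)^{1/2}\Big(1+\sigma^{-2}\sum_l(g_l-\bar g_l)^2\Big)^{1/2}.$$
This proves "$\ge$" in (1).

Now let $w$ be optimal and put $a_l=-\langle v,\mu_l-\mu_k\rangle$. The constraints are polyhedral, so the Karush–Kuhn–Tucker conditions hold. They provide $\alpha\in\mathbb R$, $\eta\ge0$ and $\theta_l\in[0,1]$ with
$$\sigma^2w_l=a_l+\alpha+\eta\theta_l,\qquad\eta\sum_l(-w_l)_+=\eta\delta,$$
where $\theta_l=0$ if $w_l>0$ and $\theta_l=1$ if $w_l<0$. Thus $\sigma^2w_l$ is the signed distance of $a_l$ from $[-\alpha-\eta,-\alpha]$. Multiplying by $w_l$ and summing gives $\Delta_k^\star=\alpha-\eta\delta$.

If $v\ne0$, choose $u=-v/\|v\|$, $\tau=g_k-\alpha/\|v\|$ and $\tau'=\tau-\eta/\|v\|$. The numerator in (1) is then $(\Delta_k^\star)^2/\|v\|^2$ and the denominator is $\Delta_k^\star/\|v\|^2$.

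If $v=0$, all $a_l$ vanish, so all weights are equal and $\Delta_k^\star=\sigma^2/N$. This is the limit of the ratio as $\tau=\tau'\to-\infty$. ∎

### A.2 Proof of Theorem 2 (counting law)

**Part (i).** We use the random sampling method of Clarkson and Shor (1989). See Hayakawa et al. (2023) for related bounds on distances to random convex hulls.

Since $\Delta_k^\star\le\sigma^2$, we may assume $2r^2<\sigma^2$. Let $S$ contain each index independently with probability $\vartheta=r^2/(18\sigma^2)$. Let $E_k$ be the event that $\mu_k$ has distance less than $r$ from the $\delta$-hull of $\{\mu_l:l\in S\setminus\{k\}\}$.

The means $\mu_k$ for which $k\in S$ and $E_k$ fails are $(r,\delta)$-separated. The event $E_k$ is independent of $\{k\in S\}$, so
$$\vartheta\sum_k\mathbb P(E_k^c)\le H_\delta(r).$$
Hence $\mathbb P(E_k)\ge1/2$ for all but at most $2H_\delta(r)/\vartheta=36\sigma^2H_\delta(r)/r^2$ indices.

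Fix $k$ with $\mathbb P(E_k)\ge1/2$. On $E_k$, choose $w(S)\in\mathcal W_\delta$ supported in $S$ with bias of norm less than $r$. Put $\bar w=\mathbb E[w(S)\mid E_k]$. By convexity, $\bar w\in\mathcal W_\delta$ and its bias has norm at most $r$. By Cauchy–Schwarz,
$$\bar w_l^2\le\mathbb P(l\in S\mid E_k)\,\mathbb E[w_l(S)^2\mid E_k]\le2\vartheta\,\mathbb E[w_l(S)^2\mid E_k].$$
Since $\|w(S)\|^2\le9$, we get $\sigma^2\|\bar w\|^2\le18\vartheta\sigma^2=r^2$. Therefore $\Delta_k(\bar w)\le2r^2$.

**A criterion for separation.** For $M\ge2$ points $x_i$ and unit vectors $u_i$, put
$$\mathrm{gap}_i=\min_{j\ne i}\langle u_i,x_i-x_j\rangle,\qquad\mathrm{spr}_i=\max_{j,j'\ne i}\langle u_i,x_j-x_{j'}\rangle .$$
The minimum of $\langle u_i,x_i-x\rangle$ over the $\delta$-hull of the other points is $\mathrm{gap}_i-\delta\,\mathrm{spr}_i$. The hull is compact and convex. So the points are $(r,\delta)$-separated if and only if the $u_i$ can be chosen with
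$$\mathrm{gap}_i\ge r+\delta\,\mathrm{spr}_i\quad\text{for all }i.\tag{4}$$

**Part (ii).** Let $\mu_k=x_i$ and $w\in\mathcal W_\delta$. Let $\theta$ be the total weight of the data sets located at $x_i$.

If $\theta\ge1/2$, then $\|w\|^2\ge1/(4\lceil N/M\rceil)$. Otherwise, use (4) with $2\delta$ in place of $\delta$. For every data set located elsewhere, $\langle u_i,x_i-\mu_l\rangle$ lies in $[\mathrm{gap}_i,\mathrm{gap}_i+\mathrm{spr}_i]$. Thus
$$\Big\langle u_i,\ x_i-\sum_lw_l\mu_l\Big\rangle\ge(1-\theta)\,\mathrm{gap}_i-\delta\,\mathrm{spr}_i\ge r/2 .\qquad∎$$

### A.3 Proof of Theorem 3 (transfer to estimated intensities)

Put $\xi_l=\hat\mu_l-\mu_l$. Let $\zeta$ be the maximum, over all $l$ and $j$, of
$$|\langle\xi_l,\mu_j-\mu_k\rangle|,\qquad|\langle\xi_l,\xi_j\rangle-\sigma^21_{l=j}|,\qquad|\hat b_k-\sigma^2|.$$
Let $\mathcal L(w)=\|\sum_lw_l\hat\mu_l-\mu_k\|^2$. The criterion in (2) equals
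$$Q(w)=\mathcal L(w)+\|\xi_k\|^2-2\sum_lw_l\langle\xi_k,\mu_l-\mu_k+\xi_l\rangle+2\hat b_kw_k .$$
As $\|w\|_1\le3$, both $\mathcal L(w)$ and $Q(w)-\|\xi_k\|^2$ are within $C\zeta$ of $\Delta_k(w)$, uniformly on $\mathcal W_\delta$. Hence $|\mathcal L(\hat w)-\Delta_k^\star|\le C\zeta$.

It remains to bound $\mathbb E\zeta$. Terms of the first kind are absolute values of centred Gaussians with variance at most $\sigma^2D^2/p_{\rm eff}$. For the third term, $\hat b_k$ is unbiased and
$$\operatorname{Var}\hat b_k=\frac{2\operatorname{tr}\Sigma_k^2}{n_k-1}\le\frac{2\sigma^4}{p_{\rm eff}}.$$
For the second kind, write $4\langle\xi_l,\xi_j\rangle=\|\xi_l+\xi_j\|^2-\|\xi_l-\xi_j\|^2$. For $\xi\sim\mathcal N(0,V)$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\Big(\big|\|\xi\|^2-\operatorname{tr}V\big|>2\sqrt{x\operatorname{tr}V^2}+2x\|V\|_{\rm op}\Big)\le2e^{-x}.$$
Here $\|V\|_{\rm op}\le4\sigma^2/p_{\rm eff}$ and $\operatorname{tr}V^2\le16\sigma^4/p_{\rm eff}$. A union bound over the $O(N^2)$ terms, together with $p_{\rm eff}\ge\log N$, yields $\mathbb E\zeta\le C\sigma(\sigma+D)\sqrt{\log N/p_{\rm eff}}$. ∎

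### A.4 Proof of Theorem 4 (learning curve for random targets)

We work in $\mathbb R^d$. Let $h$ be the support function of $\Omega$ and $\nu(y)$ its outer unit normal. Put $W(u)=h(u)+h(-u)$, so that $\omega(y)=W(\nu(y))$. Set
$$\varepsilon=(\sigma^2/N)^{1/q},\qquad\ell=\max(\varepsilon,\delta),\qquad\Lambda=\varepsilon^q\ell^{2-q}.$$
Note that $\ell\to0$, that $q>3$, and that $\varepsilon_N(y)\asymp\varepsilon$ uniformly in $y$.

**Step 1: caps.** At the boundary point $y$ with normal $u$, compare $\partial\Omega$ with its osculating paraboloid. As $s\downarrow0$, this gives
$$\mathbb P\big(h(u)-\langle u,\mu_1\rangle<s\big)\sim\frac{(2\pi)^{(d-1)/2}}{\Gamma(\frac{d+3}2)}\,\frac{\rho(y)}{\sqrt{\kappa(y)}}\,s^{(d+1)/2}.$$
The convergence is uniform in $u$, by (R1), (R2) and compactness. Define $G(u,t)=\mathbb E(\langle u,\mu_1\rangle-h(u)+t)_+^2$. It vanishes for $t\le0$, and for $t>0$
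$$G(u,t)=\int_0^t2(t-s)\,\mathbb P\big(h(u)-\langle u,\mu_1\rangle<s\big)\,ds .\tag{5}$$
Therefore, uniformly in $u$,
$$G(u,t)\sim c_d\,\rho(y)\kappa(y)^{-1/2}t^q\qquad(t\downarrow0).\tag{6}$$
Since $G(u,t)/t^2$ is nondecreasing, $G(u,t)\ge c\min(t^q,t^2)$ for all $t>0$. It follows that
$$\frac{t^2}{1+\varepsilon^{-q}G(u,t)}\le C\varepsilon^q\big(\varepsilon+\min(t,1)\big)^{2-q}\le C\varepsilon^2 .\tag{7}$$

**Step 2: removing the randomness.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They imply that, with probability at least $1-N^{-2}$, every halfspace $A\subset\mathbb R^d$ satisfies
$$\big|\#\{l:\mu_l\in A\}-N\mathbb P(A)\big|\le C\sqrt{N\mathbb P(A)\log N}+C\log N\le\frac{N\mathbb P(A)}{\log N}+C\log^2N .$$
Let $\hat G$ be the empirical version of $G$, based on all $N$ means. On this event, (5) gives
$$N|\hat G-G|\le NG/\log N+Ct^2\log^2N .$$
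By (7) and $\varepsilon^2\log^2N\to0$, we obtain $1+\varepsilon^{-q}\hat G\sim1+\varepsilon^{-q}G$, uniformly in $u$ and $t$.

In (1), write $\tau=h(u)-t$ and $\tau'=-h(-u)+t'$. On the same event, $\Delta_1^\star=(1+o(1))U(\mu_1)$ with a uniform $o(1)$, where
$$U(x)=\sup_{u,\ t>0,\ t+t'\le W(u)}\frac{\Big(t-\big[h(u)-\langle u,x\rangle\big]-\delta\big[W(u)-t-t'\big]\Big)_+^2}{1+\varepsilon^{-q}G(u,t)+\varepsilon^{-q}G(-u,t')}.\tag{8}$$
For $x\in\Omega$ both square brackets are nonnegative. This justifies the restriction to $t>0$ and shows that the numerator is at most $t^2$. Since $\Delta_1^\star$ and $U$ are bounded,
$$\mathbb E\Delta_1^\star=(1+o(1))\int_\Omega U\rho\,dx+O(N^{-2}).\tag{9}$$

**Step 3: a dominating function.** Let $s_x=\operatorname{dist}(x,\partial\Omega)$, so that $h(u)-\langle u,x\rangle\ge s_x$ for every $u$. Put $W_0=\min_uW(u)$. There are three cases in (8).

- If $t\ge W_0/4$, the ratio is at most $C\varepsilon^q$ by (7).
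- If $t<W_0/4\le t'$, the numerator is bounded and the denominator is at least $c\varepsilon^{-q}$.
- If $t,t'<W_0/4$, a positive numerator requires $t>s_x+\delta W_0/2$, and we apply (7).

Since $s_x$ is bounded, all three cases give
$$U(x)\le C\varepsilon^q(\ell+s_x)^{2-q}.\tag{10}$$

**Step 4: the boundary layer.** For $z\ge0$ define
$$F_y(z)=\sup_{t>z}\frac{(t-z)^2}{1+(t/\varepsilon_N(y))^q}\asymp\varepsilon^q(\varepsilon+z)^{2-q}.\tag{11}$$
The lower bound follows from $t=2z+\varepsilon$, and the upper bound as in (7). Rescaling $t$ shows that
$$F_y(\theta z)\le\theta^{2-q}F_y(z)\qquad(0<\theta\le1).\tag{12}$$

Fix $y\in\partial\Omega$ and $s>0$. Put $x=y-\ell s\nu(y)$ and $z=\ell s+\delta\omega(y)$. For large $N$ we have $s_x=\ell s$, and $F_y(z)\asymp\Lambda(1+s)^{2-q}$. We claim that
$$U(x)=F_y(z)+o(\Lambda).\tag{13}$$

Values $t>\sqrt\ell$ give ratios at most $C\varepsilon^q\ell^{(2-q)/2}=o(\Lambda)$, in both (8) and (11). Values $t\le\sqrt\ell$ with $t'>\ell^{1/q}$ give ratios at most $\ell/(c\varepsilon^{-q}\ell)=o(\Lambda)$ in (8).

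For the remaining values, a positive numerator forces $h(u)-\langle u,x\rangle\le\sqrt\ell$. The normal at $y$ is unique, so $u\to\nu(y)$ uniformly over these values. By (6),
$$\varepsilon^{-q}G(u,t)\sim(t/\varepsilon_N(y))^q .$$
The quantity subtracted from $t$ in the numerator is at least $(1-o(1))z$. Now (12) gives "$\le$" in (13).

For "$\ge$", take $u=\nu(y)$, $t'=0$ and $t\le\sqrt\ell$. The subtracted quantity is then at most $z$.

**Step 5: integration.** Choose a fixed $s_0>0$ so small that normal coordinates parametrize $\{x\in\Omega:s_x<s_0\}$. Their Jacobian is bounded and tends to one at the boundary. By (10), the rest of $\Omega$ contributes $O(\varepsilon^q)=o(\ell\Lambda)$ to (9). The term $N^{-2}$ is also $o(\ell\Lambda)$.

In the collar, substitute $x=y-\ell s\nu(y)$. By (10) and (11), both $U(x)/\Lambda$ and $F_y(z)/\Lambda$ are at most $C(1+s)^{2-q}$. This is integrable because $q>3$. Dominated convergence and (13) yield
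$$\mathbb E\Delta_1^\star=\int_{\partial\Omega}\rho(y)\int_{\delta\omega(y)}^\infty F_y(z)\,dz\,dS(y)+o(\ell\Lambda).$$
The inner integral equals $\varepsilon_N^3\Phi(\delta\omega/\varepsilon_N)$, and by (11) it is of order $\ell\Lambda$. This proves (i).

**Step 6: the constants.** The supremum in the definition of $\Phi$ is attained where
$$z=(1-2/q)t-(2/q)t^{1-q},$$
and its value is $4q^{-2}(t^{2-q}+t^{2-2q})$. This expression for $z$ increases in $t$ and vanishes at $t_0=v^{-1/q}$, where $v=(q-2)/2=(d+1)/4$. Hence
$$\begin{aligned}\Phi(0)&=\frac4{q^3}\int_{t_0}^\infty(t^{2-q}+t^{2-2q})\big(q-2+2(q-1)t^{-q}\big)\,dt\\&=\frac{4v^{2-3/q}}{q^3}\Big[\frac2{q-3}+\frac{3q-4}{2q-3}+\frac{q-2}3\Big]=\frac{16\,v^{3-3/q}}{3q(q-3)(2q-3)}.\end{aligned}$$
Together with the continuity of $\Phi$, this gives (ii).

As $z\to\infty$, the supremum is asymptotic to
$$\sup_{t>z}(t-z)^2t^{-q}=4(q-2)^{q-2}q^{-q}z^{2-q}.$$
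Integrating and inserting the result in (i) gives (iii). ∎

### A.5 Proof of Theorem 5 (worst-case learning curve)

We need two lemmas. The first adapts the device of adding a normal vector to each boundary point, used by Dudley (1974) for convex sets.

**Lemma 6.** *Let $1<\gamma\le2$ and $B\ge1$. Suppose $y_1,\dots,y_M\in[0,1]^m$ and vectors $a_i$ with $\|a_i\|\le B$ satisfy*
$$\langle a_i,y_j-y_i\rangle-B\|y_j-y_i\|^\gamma\le-1\qquad(j\ne i).$$
*Then $M\le C_mB^{m/\gamma}$.*

*Proof.* Put $h=(2B)^{-1/\gamma}\le1$, so that $Bt^\gamma\le\frac12+t^2/(2h^2)$ for $t\ge0$. Adding the hypotheses for $(i,j)$ and $(j,i)$ gives
$$\|y_i-y_j\|^2+h^2\langle a_i-a_j,y_i-y_j\rangle\ge h^2 .$$
The points $2y_i+h^2a_i$ are therefore at least $2h$ apart. They lie in the ball of radius $2\sqrt m+1$, so a volume comparison gives $M\le C_mh^{-m}$. ∎

The second is the Yomdin–Gromov algebraic lemma (Gromov, 1987; for a complete proof see Binyamini and Novikov, 2021), in its $C^2$ case.

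**Lemma 7.** *Let $A\subset[-1,1]^n$ be a semialgebraic set of dimension at most $m$, defined by polynomial conditions whose degrees sum to at most $b$. Then $A$ is covered by the images of at most $C(n,b)$ maps $\psi:(0,1)^m\to A$ of class $C^2$, whose first and second partial derivatives are bounded by one.*

We rely on the fact that the number of maps does not depend on the coefficients of the polynomials.

**Part (i), step 1: smoothness up to two.** Let $f(z_1),\dots,f(z_M)$ be $(r,\delta)$-separated, with $M\ge2$.

If $\beta\le1$, the $z_i$ are at least $(r/L)^{1/\beta}$ apart, and (3) follows.

If $\beta>1$, take $u_i$ from (4) and put $g_i=\langle u_i,f\rangle$ and $\gamma=\min(\beta,2)$. Taylor's theorem gives, for $j\ne i$,
$$\langle\nabla g_i(z_i),z_j-z_i\rangle-C\|z_j-z_i\|^\gamma\le g_i(z_j)-g_i(z_i)\le-r .$$
Lemma 6 with $B=C/r$ yields $M\le Cr^{-m/\gamma}$. This proves (3) unless $\beta>2$ and $r<\delta$.

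**Part (i), step 2: the case $\beta>2$ and $r<\delta$.** By (4), for all $i$ and $j$,
$$r/\delta\le\mathrm{gap}_i/\delta,\qquad|g_i(z_j)-g_i(z_i)|\le\mathrm{gap}_i+\mathrm{spr}_i\le2\,\mathrm{gap}_i/\delta .\tag{14}$$
Divide $[0,1]^m$ into $J^m$ equal cubes, where $J=\lceil(\delta/r)^{1/\beta}\rceil$. It suffices to show that each cube contains at most $C\delta^{-m/2}$ of the $z_i$. Then $M\le C(\delta/r)^{m/\beta}\delta^{-m/2}$, which is (3).

Fix a cube containing some of the points and rescale it to $[0,1]^m$. Let $Y=\{y_i\}$ be the rescaled points in it, and $\tilde g_i$ the rescaled functions. By Taylor's theorem, $\tilde g_i=P_i+E_i$, where $P_i$ is a polynomial of degree at most $s$. Since $s\ge2$, the remainder $E_i$ and its first two derivatives are bounded by $CJ^{-\beta}\le Cr/\delta$.

The polynomial $P_i-\tilde g_i(y_i)$ is small on $Y$, but its derivatives may be large. We remove this difficulty by a change of coordinates.

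Let $n\le\binom{m+s}{m}$ be the dimension of the space of polynomials of degree at most $s$, restricted to $Y$. Choose polynomials whose restrictions form a basis. Choose points $y^{(1)},\dots,y^{(n)}\in Y$ maximizing the absolute value of their evaluation determinant. Cramer's rule gives polynomials $\phi_1,\dots,\phi_n$ of degree at most $s$ such that, on $Y$,
$$|\phi_a|\le1,\qquad P=\sum_aP(y^{(a)})\,\phi_a\quad\text{for every polynomial }P\text{ of degree at most }s .$$
Put $c_{ia}=P_i(y^{(a)})-\tilde g_i(y_i)$. By (14) and the bound on $E_i$, we have $|c_{ia}|\le C\,\mathrm{gap}_i/\delta$.

Apply Lemma 7 to
$$A=\big\{(y,\phi_1(y),\dots,\phi_n(y)):\ y\in[0,1]^m,\ |\phi_a(y)|\le1\text{ for all }a\big\}.$$
This set contains the lifts of all $y_i$, and the number of maps is bounded in terms of $m$ and $s$. Fix one map $\psi$. Consider the indices $i$ whose lift lies in its image, and choose preimages $t_i$. Define
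$$G_i(t)=\sum_ac_{ia}\psi_{m+a}(t)+E_i\big(\psi_1(t),\dots,\psi_m(t)\big).$$
Then $G_i(t_j)=\tilde g_i(y_j)-\tilde g_i(y_i)$. This is zero for $j=i$ and at most $-\mathrm{gap}_i$ for $j\ne i$.

By the chain rule, the first and second derivatives of $G_i/\mathrm{gap}_i$ are bounded by $C/\delta$. Taylor's theorem and Lemma 6, with $\gamma=2$ and $B=C/\delta$, bound the number of these indices by $C\delta^{-m/2}$. Summing over the maps proves (3).

**Part (i), step 3: the average error.** Suppose $H_\delta(r)\le Br^{-\alpha}$ for $0<r\le\sigma$, where $\alpha>0$. By Theorem 2(i), for every $r_0>0$,
$$\frac1N\sum_k\Delta_k^\star=\int_0^\sigma4r\,\frac{\#\{k:\Delta_k^\star>2r^2\}}N\,dr\le2r_0^2+\frac{CB}N\,r_0^{-\alpha}.$$
Taking $r_0=(B/N)^{1/(2+\alpha)}$ gives $C(B/N)^{2/(2+\alpha)}$. By (3) and the monotonicity of $H_\delta$ in $r$, we may use:

- $(B,\alpha)=(C,\,m/\beta)$ if $\beta\le2$;
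- $(B,\alpha)=(C,\,m/2)$ if $\beta>2$ and $\delta\le N^{-2/(m+4)}$;
- $(B,\alpha)=(C\delta^{-m(1/2-1/\beta)},\,m/\beta)$ otherwise.

In each case the result is $CR_N(\delta)$.

**Part (ii).** Fix a smooth map $\chi:\mathbb R^m\to\mathbb R^{m+1}$, compactly supported in $(0,1)^m$, with $\chi(y)=(y,1)/\|(y,1)\|$ on $[\frac13,\frac23]^m$. For an integer $T\ge1$ let
$$Y_T=\{\tfrac13+\tfrac j{3T}:0\le j<T\}^m .$$
The map $\chi$ is bi-Lipschitz on $[\frac13,\frac23]^m$. So there is $c_1\in(0,\frac12]$, depending only on $m$, with
$$0<\langle\chi(y),\chi(y')\rangle\le1-c_1T^{-2}\qquad(y\ne y'\in Y_T).$$

Put $\bar\delta=\max(\delta,N^{-2/(m+4)})$. Take $T=1$ if $\beta\le2$. If $\beta>2$, take
$$T=\max\big(1,\lfloor(c_1/(8\bar\delta))^{1/2}\rfloor\big)\asymp\bar\delta^{-1/2}.$$
In both cases $T^{m+4}\le N$. Set
$$J=\big\lceil(NT^{-m-4})^{1/(2\beta+m)}\big\rceil,\qquad a=c_0J^{-\beta}.$$

For $j\in\{0,\dots,J-1\}^m$, choose unit vectors $e_j$ with $|\langle e_j,e_{j'}\rangle|\le1/20$ for $j\ne j'$. Since $J^m\le2^mN$, random signs and Hoeffding's inequality provide such vectors in dimension $C\log N$. Define
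$$f(z)=a\sum_je_j\otimes\chi(Jz-j).$$
The summands have disjoint supports, so derivatives of order $i\le s+1$ are bounded by $CaJ^i$. Interpolating between orders $s$ and $s+1$ shows that (S2) holds for small $c_0$.

The image of $f$ contains the $M=(JT)^m$ points $a\,e_j\otimes\chi(y)$ with $y\in Y_T$. We claim that they are $(r,2\delta)$-separated for $r=c_1aT^{-2}/2$. This is trivial for $M=1$. Otherwise use (4) with $u_i=x_i/a$.

- If $T=1$, then $\mathrm{gap}_i\ge19a/20$ and $\mathrm{spr}_i\le a/10$, while $r\le a/4$.
- If $T>1$, then $\mathrm{gap}_i\ge2r$ and $2\delta\,\mathrm{spr}_i\le4\bar\delta a\le r$.

The choice of $J$ gives $M/N\ge J^{-2\beta}T^{-4}$. Theorem 2(ii) now provides means with
$$\Delta_k^\star\ge cJ^{-2\beta}T^{-4}\asymp N^{-\frac{2\beta}{2\beta+m}}\,T^{\frac{2m(\beta-2)}{2\beta+m}}\asymp R_N(\delta)\qquad\text{for all }k .$$

**Part (iii).** Let $J=\lceil N^{1/(2\beta+m)}\rceil$ and $a=c_0J^{-\beta}$. Take a smooth real function $\chi_0$, compactly supported in $(0,1)^m$ and equal to one at the centre. Put
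$$f(z)=\sum_jv_j\,\chi_0(Jz-j),$$
where the $v_j$ are independent and uniform on $\{\pm a/\sqrt p\}^p$. As above, (S2) holds for small $c_0$. Spread the $z_l$ evenly over the centres of the $J^m$ cubes.

The Bayes problem splits into independent problems, one for each coordinate of each occupied centre. By sufficiency, each is the estimation of $\pm a/\sqrt p$ in Gaussian noise of variance at least $\sigma^2/(p\lceil N/J^m\rceil)$. The squared signal-to-noise ratio is at most
$$a^2\lceil N/J^m\rceil/\sigma^2\le2c_0^2/\sigma^2 .$$
Each coordinate therefore has Bayes risk at least $ca^2/p$. The average Bayes risk is at least $ca^2\asymp R_N(1)$, and it bounds the worst-case risk from below. ∎
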